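# How Wrong Is Reused Confidence? Sharp Bounds for Online Statistical Model Checking of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many statistical model checkers for Markov decision processes (MDPs) recompute fixed-time confidence sets after every batch of samples, always at the same level. Such sets can eventually exclude the true transition probabilities almost surely. We ask how wrong this makes the computed *value*. For $K$ stochastic state-action pairs and log-likelihood threshold $\beta$, the probability that the value interval ever misses the reachability value by more than $\eta$ is $O(K\sqrt\beta\,e^{-\beta}\log(1/\eta))$, whatever the transition probabilities and the sampling strategy. Our one-sided bound is explicit, and its leading constant is optimal. Hence a *constant* threshold gives sound online guarantees for the value, although every confidence sequence needs an unbounded one. We also show that the customary Hoeffding calibration with guided sampling is unsound: on five states, its error probability tends to one as the required precision increases. On Markov chains, the same procedure is sound.

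## 1 Introduction

A *Markov decision process* (MDP) describes a system in which a controller chooses actions and chance chooses their outcomes. Often the possible outcomes are known but their probabilities are not. *Statistical model checking* (SMC) then estimates the optimal probability of reaching a goal from simulations. The usual procedure samples paths, infers a set of plausible distributions for each state-action pair, and solves the resulting robust MDP. It repeats these steps until the bounds on the value are $\varepsilon$-close.

Kueffner, Meggendorfer, Weininger and Wienhöft [11] observed that most such procedures spend their whole confidence budget again in every round, with [1] as an exception. By the law of the iterated logarithm, the true distribution can then leave the inferred set almost surely, so the correctness proofs fail. Their remedy is to use *confidence sequences*, which contain the true distribution at all times.

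However, the user sees only the value. A distribution that leaves its set after a billion samples does so by a tiny margin, which may not matter. On the other hand, a path can visit a state arbitrarily often, so tiny margins may add up. The authors of [11] report finding no instance on which the Hoeffding-based implementations fail reliably, and they leave their soundness undecided. We ask the quantitative question: *if confidence is reused forever, how far can the value bounds stray, and with what probability?*

**Contributions.** Let $K$ be the number of stochastic state-action pairs, $\beta$ the reused log-likelihood threshold, and $\delta$ the allowed error probability.

1. *Reuse rarely moves the value far.* Each of the two bounds is ever wrong by more than $\eta$, in log-odds, with probability at most about $K\sqrt{\beta/\pi}\,e^{-\beta}\log(1/\eta)$ (Theorem 3). No horizon, mixing time, smallest probability or sample count enters.
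2. *A constant threshold is sound.* With $X=K\log(1/\eta)/\delta$, it suffices to take $\beta=\log X+\frac12\log\log X+O(1)$ and to pad the bounds by $\eta/4$ (Corollary 4).
3. *The bound is sharp, and Hoeffding reuse is unsound.* Guided sampling attains the bound. At the customary level, the worst-case error probability tends to one as $\varepsilon\to0$ (Theorem 5, Corollary 6).
4. *The failure needs nondeterminism.* On Markov chains, the error probability is at most $4e^{-\beta}$, for every $K$ and $\varepsilon$ (Theorem 7).

### Related Work

*Sound online SMC.* Ashok et al. [1] spread confidence over rounds. The best-performing method of [11], ValueTest, uses Kullback–Leibler (KL) balls. With a Dirichlet predictor, their threshold after $t$ samples of a pair with $d$ successors grows like $\log(K/\delta)+\frac{d-1}2\log t$. Unbounded growth cannot be avoided if the set must always contain the distribution [11], or even a distribution with the right mean [18]. We use the same balls and require neither property.

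*Stopping at a fixed width.* For one coin, stopping once a fixed-time interval is narrow can lose coverage [3,7], and Chen [4] gives sound recalibrations. For discounted or finite-horizon objectives, a constant level can be justified by capping the number of model updates in terms of the horizon [5,12]. Reachability has no horizon to supply such a cap.

*Deviation inequalities.* For one coin, a crossing rate of order $\sqrt\beta e^{-\beta}$ per unit of logarithmic time is classical [20]; see [8] for a non-asymptotic bound of similar form. The $\log\log(1/\eta)$ effect goes back to Farrell [6], and tolerating a slightly too small index is standard in bandit analysis [9]. For general bounded variables, the time-uniform threshold of [17] is $\log(2/\delta)+\frac12\log(t+1)$. Ming et al. [15] recently proved that $\log(1/\delta)$ suffices at one *fixed* time. We borrow their expansion into elementary symmetric polynomials. We also use the duality of Honda and Takemura [10], Robbins' method of mixtures [19], and Spitzer's identity [22].

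*Perturbation bounds.* Markov chains and MDPs are stable under small relative changes of *all* transition probabilities [16,21]. Our balls need not contain any distribution that is close to the truth in this sense. We therefore prove a bound that needs only one inequality per pair, using an analogue of the scale function of a diffusion.

## 2 Preliminaries

We write $\mathcal D(R)$ for the distributions on a finite set $R$, and $y^\pm=\max(\pm y,0)$. The KL divergence between Bernoulli distributions is $\mathrm{kl}(p,q)$. Logarithms are natural.

### 2.1 Markov Decision Processes

An MDP has finitely many states and actions, an initial state $\hat s$, an absorbing goal $\top$ and an absorbing sink $\bot$. A state-action pair $x$ has a source state $s_x$ and a distribution $P_x$ with known support $R_x$. It is *stochastic* if $|R_x|\ge2$. There are $K\ge1$ stochastic pairs, with $m$ transitions in total.

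We assume that every strategy reaches $\{\top,\bot\}$ almost surely from every state. This is achieved by the usual collapsing of end components, which needs only the graph [2,11].

For a kernel $Q$ with $Q_x\in\mathcal D(R_x)$, let $V_Q(s)$ be the maximal probability of reaching $\top$ from $s$. It is attained by a memoryless deterministic strategy. Moreover, $V_Q$ is the least non-negative $f$ with $f(\top)=1$ and $\mathbb E_{Q_x}f\le f(s_x)$ for all $x$. Put $V=V_P$ and $v^*=V(\hat s)$.

### 2.2 Statistical Model Checking

Each pair has an i.i.d. stream of successors, independent of the other streams. Sampling the pair reveals the next entry. Let $\hat P_{x,t}$ be the empirical distribution of the first $t$ entries. An inference method turns these entries into a set $C_x(t)\subseteq\mathcal D(R_x)$, with $C_x(0)=\mathcal D(R_x)$.

For a *threshold* $\beta>0$, define the ball
$$B_x(t)=\{Q\in\mathcal D(R_x)\mid Q\text{ has full support and }t\,\mathrm{KL}(\hat P_{x,t}\|Q)\le\beta\},$$
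where the inequality is void for $t=0$. A method is *$\beta$-wide* if always $C_x(t)\supseteq B_x(t)$. Besides the balls themselves, this covers the two common methods.

*Hoeffding boxes* allow every probability to deviate from its estimate by $w_t=\sqrt{\beta/(2t)}$, with $w_0=\infty$. They are $\beta$-wide by Pinsker's inequality. The customary calibration is $\beta=\log(2m/\delta)$.

*Clopper–Pearson boxes* [14] at two-sided level $\alpha$ are $\beta$-wide if $\Phi(-\sqrt{2\beta})=\alpha/2$, where $\Phi$ is the normal distribution function. This follows by data processing, since $\Pr[\mathrm{Bin}(t,q)\le k]$ and $\Pr[\mathrm{Bin}(t,q)\ge k]$ are both at least $\Phi(-\sqrt{2t\,\mathrm{kl}(k/t,q)})$ [23].

For a vector $n=(n_x)$ of sample counts, let $L_n(s)$ and $U_n(s)$ be the infimum and supremum of $V_Q(s)$ over all $Q$ with $Q_x\in C_x(n_x)$. These are the bounds targeted by robust value iteration [13]. We omit the argument $\hat s$.

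### 2.3 The Reuse Loop

The *reuse loop* fixes $\beta$ and repeatedly samples a path from $\hat s$ to $\{\top,\bot\}$. After each path it checks whether $U_n-L_n\le\varepsilon$, and if so returns $(L_n+U_n)/2$. As in the problem statement of [11], it *errs* if the output differs from $v^*$ by more than $\varepsilon$.

Sampling is *guided* [2,11] if each path follows a memoryless deterministic strategy that, in every state, picks a pair $x$ maximising $\sup_{Q\in C_x(n_x)}\sum_r Q(r)U_n(r)$.

> **Problem: The Cost of Reusing Confidence.**
> Given $K$, $\beta$ and a tolerance, how likely is it in the worst case that $[L_n,U_n]$ ever misses $v^*$ by more than the tolerance? How likely is the reuse loop to err?

## 3 The Cost of Reusing Confidence

All proofs are in Appendix A.

*Notation.* Our bounds use the functions
$$H(\beta)=\int_{-1}^1\frac{e^{\beta(1-u^2)}-1}{1-u^2}\,du,\qquad \Lambda(\eta)=\Big(\sqrt{1+\log(1+1/\eta)}+\sqrt{\log4}\Big)^2 .$$
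We have $\Lambda(\eta)\sim\log(1/\eta)$ as $\eta\to0$. From $H'(\beta)=\int_{-1}^1e^{\beta(1-u^2)}du\le H(\beta)+2$ we get
$$H(\beta)\sim e^\beta\sqrt{\pi/\beta}\quad(\beta\to\infty),\qquad H(\beta+\gamma)+2\le e^\gamma(H(\beta)+2)\quad(\beta,\gamma\ge0).\tag{1}$$
The map $T_\eta(y)=e^\eta y/(1-y+e^\eta y)$ adds $\eta$ to the log-odds of $y\in[0,1]$. Its inverse is $T_{-\eta}$, and $|T_\eta(y)-y|\le|\eta|/4$.

### 3.1 A Single Pair

We drop the index $x$. A ball with constant threshold can lose $P$ infinitely often. Yet it is unlikely ever to certify the wrong sign of a mean, provided that the mean has a small *relative* margin.

**Theorem 1.** *Let $\theta\in(0,1)$, and let $Y\colon R\to\mathbb R$ satisfy $\mathbb E_PY^+\le\theta\,\mathbb E_PY^-$. Then*
$$\Pr\big[\exists t\ \forall Q\in B(t).\ \mathbb E_QY>0\big]\le\frac{\Big(\sqrt{\log\frac1{1-\theta}}+\sqrt{\log4}\Big)^2}{H(\beta)}.$$

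The bound does not depend on $|R|$ or on how rarely $Y$ is non-zero. A union bound over a time grid would pay for every scale up to the inverse of the rarest relevant probability. We instead mix bets $\lambda$ with the infinite, scale-invariant measure $d\lambda/\lambda$. The mixed winnings are dominated by a reverse martingale, whose mean is controlled by Spitzer's identity.

### 3.2 From Pairs to Values

Let $\Delta_x(r)=V(r)-V(s_x)$. Under $P_x$, the expected gain $\mathbb E\Delta_x^+$ is at most the expected loss $\mathbb E\Delta_x^-$. If another kernel violates this slightly, each pair is charged once, however often it is visited.

**Lemma 2.** *Suppose that $\mathbb E_{Q_x}\Delta_x^+\le(1+\rho_x)\,\mathbb E_{Q_x}\Delta_x^-$ for every stochastic pair, where $\rho_x\ge0$ and $\sum_x\rho_x\le\eta$. Then $V_Q(s)\le T_\eta(V(s))$ for all $s$.*

The functions $\Delta_x$ are unknown but not random, so Theorem 1 applies to them. This gives our main bound.

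**Theorem 3.** *For every MDP, every $\beta$-wide method and every $\eta>0$, each of the events*
$$\exists n,s.\ L_n(s)>T_\eta(V(s))\qquad\text{and}\qquad\exists n,s.\ U_n(s)<T_{-\eta}(V(s))$$
*has probability at most $K\Lambda(\eta)/H(\beta)$.*

The events range over all count vectors, so every sampling strategy and stopping rule is covered. The proof also covers interleaved backups that use sets from different times, as in [11]. Since $T_\eta(y)\le e^\eta y$, the theorem controls relative errors for rare events too.

**Corollary 4.** *Consider any $\beta$-wide method.*

*(a) The reuse loop errs with probability at most $2K\Lambda(2\varepsilon)/H(\beta)$.*

*(b) If $H(\beta)\ge2K\Lambda(\eta)/\delta$, then with probability at least $1-\delta$, all the intervals $[T_{-\eta}(L_n),T_\eta(U_n)]$ contain $v^*$.*

*(c) With balls or Hoeffding boxes and guided sampling, $\liminf(U_n-L_n)=0$ almost surely. So the reuse loop terminates, and for every $\varepsilon>\eta/2$ some interval in (b) has width at most $\varepsilon$.*

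For $\eta\le\frac12$ and large $X=K\log(1/\eta)/\delta$, (1) shows that the least admissible threshold in (b) is $\log X+\frac12\log\log X+O(1)$.

### 3.3 Hoeffding Reuse Is Unsound

Guided sampling turns a temporary failure into a permanent one. If the upper bound of the best action once drops clearly below the value of a reliably estimated alternative, the best action is never sampled again. Such a drop can occur at any of about $\log(1/\varepsilon)$ time scales.

**Theorem 5.** *Let $\beta\ge1$ and $J\ge2$, let $k\ge1$ be an integer, and let $\varepsilon>0$ be such that $\ell=\log\big(1/(384\beta^2k^2J^5\varepsilon)\big)$ is positive. There is an MDP with $k+4$ states and at most $k+2$ stochastic pairs, whose graph depends only on $k$, with the following property. The guided reuse loop with Hoeffding boxes stops with $U_n\le v^*-J\varepsilon$ with probability at least*
$$1-(1-p)^k-5ke^{-\beta J^2},\qquad\text{where}\quad p=\frac{\ell}{(1+1/J)\,\big(\ell+H(\beta+1/J)\big)}.$$

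**Corollary 6.** *Let $\beta\ge1$.*

*(a) For fixed $\beta$, the worst-case error probability of the guided Hoeffding loop on a fixed five-state graph tends to $1$ as $\varepsilon\to0$. This includes $\beta=\log(2m/\delta)$ for every $\delta\in(0,1)$.*

*(b) For $K\ge3$ and $\varepsilon\le(20\beta K)^{-8}$, its worst-case error probability over MDPs with at most $K$ stochastic pairs is, with absolute constants,*
$$\Theta\big(\min\{1,\ K\sqrt\beta\,e^{-\beta}\log(1/\varepsilon)\}\big).$$

*(c) Let $K\to\infty$ and $\eta\to0$, with $\log(\beta K)=o(\log(1/\eta))$ and $K\Lambda(\eta)/H(\beta)\to0$. Then the worst-case probability of the second event in Theorem 3 is $(1-o(1))K\Lambda(\eta)/H(\beta)$, both for Hoeffding boxes and for balls.*

Thus, for small $\eta$, the threshold of Corollary 4(b) is optimal up to an additive constant. At usual confidence levels, our construction exceeds the error budget only at precisions far finer than those used in practice. This is consistent with the unsuccessful search reported in [11].

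### 3.4 Markov Chains

Without choices, neither the number of states nor the number of rounds costs anything.

**Theorem 7.** *If every state has one action, then the reuse loop with any $\beta$-wide method errs with probability at most $4e^{-\beta}$. For the customary Hoeffding calibration, this is $2\delta/m\le\delta$.*

The reason is that $[L_n,U_n]$ contains the binomial likelihood interval for the fraction of successful paths. The theorem uses complete paths and the slack of $\varepsilon/2$ that the midpoint provides. It therefore does not conflict with the examples in [7,11], which concern coverage by the unpadded interval.

## 4 Comparison of Thresholds

Take $K=1000$, $\delta=0.1$ and $\eta=0.005$, so that each bound is padded by at most $0.00125$. Corollary 4(b) then holds with $\beta=13.2$, for all sample counts and numbers of successors.

ValueTest with a uniform Dirichlet prior and budget $\delta/K$ has threshold $\log(K/\delta)+\log\binom{t+d-1}{d-1}+\log\mu$. Here $\mu$ is the multinomial probability of the observed counts under $\hat P_t$. For equal counts, this evaluates as follows.

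| Successors | $t=10^2$ | $t=10^4$ | $t=10^6$ | Corollary 4, any $t$ |
|---|---|---|---|---|
| $d=2$ | 11.3 | 13.6 | 15.9 | 13.2 |
| $d=5$ | 15.7 | 24.8 | 34.0 | 13.2 |
| $d=10$ | 20.7 | 41.1 | 61.8 | 13.2 |

The constant threshold loses for few samples of a binary pair and gains as $t$ or $d$ grows. Both methods optimise over KL balls, so the backup routine is unchanged. These figures evaluate formulas; we have not run benchmarks.

## 5 Conclusion

Reusing confidence multiplies the fixed-time bound $Ke^{-\beta}$ by a factor of order $\sqrt\beta\log(1/\varepsilon)$ in the worst case. Uncorrected reuse is therefore unsound on MDPs, while a one-time increase of the threshold repairs it for runs of any length.

The guarantee concerns the optimal values of one objective fixed in advance. It does not certify the transition probabilities or a strategy extracted from the data. Confidence sequences provide these additional guarantees, and we leave open what the second of them costs with a constant threshold.

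## A Proofs

### A.1 A Single Pair

If $Y^-\equiv0$, then $Y\equiv0$ and Theorem 1 is trivial. Otherwise rescale so that $\min Y=-1$. Let $Y_1,Y_2,\dots$ be the values of $Y$ on the stream, and put
$$M_t(\lambda)=\prod_{i\le t}(1+\lambda Y_i)\quad(0\le\lambda\le1),\qquad\ell_\theta=\log\frac1{1-\theta}.$$
For fixed $t$, write $g=\log M_t$ and let $\lambda_*$ maximise $M_t$ on $[0,1]$. The first lemma is one direction of the duality in [10].

**Lemma 8.** *If $g(\lambda_*)<\beta$, then some $Q\in B(t)$ has $\mathbb E_QY\le0$.*

*Proof.* For $t=0$ take $P$. For $t\ge1$, it suffices to find a distribution $Q$ with $\mathbb E_QY\le0$ and $t\,\mathrm{KL}(\hat P_t\|Q)<\beta$, since mixing in a little of $P$ then gives full support.

If $\lambda_*=0$, then $g'(0)\le0$ and $Q=\hat P_t$ works. Otherwise set $Q(r)=\hat P_t(r)/(1+\lambda_*Y(r))$ for observed $r$. Then $\kappa=\sum_rQ(r)Y(r)=g'(\lambda_*)/t\ge0$, and $Q$ has mass $1-\lambda_*\kappa$. If $\kappa>0$, then $\lambda_*=1$, so any point with $Y=-1$ is unobserved. Give one such point mass $\kappa$. Now $Q$ is a distribution with $\mathbb E_QY=0$ and $t\,\mathrm{KL}(\hat P_t\|Q)=g(\lambda_*)$. ∎

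**Lemma 9.** *If $b=g(\lambda_*)>0$, then*
$$\int_0^1(M_t(\lambda)-1)^+\frac{d\lambda}{\lambda\sqrt{1-\lambda}}\ge H(b).$$

*Proof.* For $\lambda\in[0,1)$ put $u=\lambda/\lambda_*-1$ and $v(\lambda)=|u|/\sqrt{1-\lambda}$. We claim that
$$g(\lambda)\ge b\,(1-v(\lambda)^2).\tag{2}$$
For $\lambda_*=1$ this reads $g(\lambda)\ge b\lambda$, which holds by concavity.

For $\lambda_*<1$, let
$$a_i=\frac{\lambda_*Y_i}{1+\lambda_*Y_i}\in I=\Big[-\frac{\lambda_*}{1-\lambda_*},\,1\Big).$$
Stationarity gives $\sum_i a_i=0$, and $(1+\lambda Y_i)/(1+\lambda_*Y_i)=1+ua_i$. With $\psi(y)=y-\log(1+y)=y^2\int_0^1\frac{z\,dz}{1+zy}$, we obtain
$$b-g(\lambda)=\sum_i\psi(ua_i),\qquad b=\sum_i\psi(-a_i),$$
where the second identity is the case $\lambda=0$. For $c\in I$ we have $(1-\lambda)(1-c)\le1+uc$. Indeed, both sides are affine in $c$, they agree at the left endpoint, and at $c=1$ the inequality is $0\le1+u$. Taking $c=za_i$ under the integral gives $\psi(ua_i)\le\frac{u^2}{1-\lambda}\psi(-a_i)$. Summing proves (2).

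Now substitute $y=\sqrt{1-\lambda}$. The measure $\nu=d\lambda/(\lambda\sqrt{1-\lambda})$ becomes $2\,dy/(1-y^2)$. For $v\in(0,1)$, the condition $v(\lambda)\le v$ reads $|1-\lambda_*-y^2|\le\lambda_*vy$. It describes an interval $[y_-,y_+]\subseteq[0,1)$ with $y_+-y_-=\lambda_*v$ and $y_+y_-=1-\lambda_*$. The measure of this interval is
$$2\operatorname{artanh}y_+-2\operatorname{artanh}y_-=2\operatorname{artanh}\frac{y_+-y_-}{1-y_+y_-}=2\operatorname{artanh}v.$$
So the image of $\nu$ under $v(\cdot)$ has density $2/(1-v^2)$ on $(0,1)$. By (2), the integral is at least $\int_0^1(e^{b(1-v^2)}-1)\frac{2\,dv}{1-v^2}=H(b)$. ∎

**Lemma 10.** *For every $h>0$,*
$$\Pr\Big[\exists t.\ \int_0^1(M_t(\lambda)-1)^+\frac{d\lambda}\lambda\ge h\Big]\le\frac{\ell_\theta}h.$$

*Proof.* Let $W_k=\prod_{i\le k}(1+Y_i)$ with $W_0=1$, and let $\Gamma=\sum_{k\ge1}(W_k-1)^+/k$.

*The mean of $\Gamma$.* Put $a_j=\mathbb E\max_{0\le k\le j}W_k$. Let $W^*\ge1$ be a copy of this maximum that is independent of $Y_1$. Splitting off the first factor gives
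$$a_{j+1}=\mathbb E\max\{1,(1+Y_1)W^*\}\le(1+\mathbb EY)\,a_j+\mathbb EY^-.$$
Since $-1\le\mathbb EY\le-(1-\theta)\mathbb EY^-$, induction from $a_0=1$ yields $a_j\le1/(1-\theta)$.

Spitzer's identity [22], applied to the random walk $\log W_k$, states that
$$\sum_{j\ge0}a_jz^j=\exp\Big(\sum_{k\ge1}\frac{z^k}k\,\mathbb E\max\{1,W_k\}\Big).$$
It holds coefficientwise for finitely supported positive factors, and by continuity also when a factor can be zero. Both sides converge for $0<z<1$. Hence
$$\exp\Big(\sum_{k\ge1}\frac{z^k}k\,\mathbb E(W_k-1)^+\Big)=(1-z)\sum_{j\ge0}a_jz^j\le\frac1{1-\theta}.$$
Letting $z\uparrow1$ gives $\mathbb E\Gamma\le\ell_\theta$.

*Domination.* Let $\mathcal G_t$ be generated by the multiset $\{Y_1,\dots,Y_t\}$ and by $Y_{t+1},Y_{t+2},\dots$. These $\sigma$-fields decrease in $t$. For $k\le t$, exchangeability shows that $A_{k,t}=\mathbb E[W_k\mid\mathcal G_t]$ is the average of $\prod_{i\in F}(1+Y_i)$ over all $k$-element sets $F\subseteq\{1,\dots,t\}$. Expanding $\prod_i\big((1-\lambda)+\lambda(1+Y_i)\big)$ as in [15] gives
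$$M_t(\lambda)=\sum_{k=0}^t\binom tk\lambda^k(1-\lambda)^{t-k}A_{k,t}.$$
We have $A_{0,t}=1$, and $\int_0^1\binom tk\lambda^{k-1}(1-\lambda)^{t-k}d\lambda=1/k$ for $k\ge1$. Two applications of Jensen's inequality give
$$\int_0^1(M_t(\lambda)-1)^+\frac{d\lambda}\lambda\le\sum_{k=1}^t\frac{(A_{k,t}-1)^+}k\le\mathbb E[\Gamma\mid\mathcal G_t].$$
The right side is a non-negative reverse martingale with mean at most $\ell_\theta$. Doob's maximal inequality finishes the proof. ∎

*Proof of Theorem 1.* Since $\mathbb EY\le0$, the process
$$F_t=\int_0^1M_t(\lambda)\Big(\frac1{\sqrt{1-\lambda}}-1\Big)\frac{d\lambda}\lambda$$
is a non-negative supermartingale, with $F_0=\int_0^1\frac{2\,dy}{1+y}=\log4$. On the event in the theorem, Lemmas 8 and 9 give a time $t$ with
$$\int_0^1(M_t(\lambda)-1)^+\frac{d\lambda}\lambda+F_t\ge H(\beta).$$
Split $H(\beta)=h_1+h_2$ in the ratio $\sqrt{\ell_\theta}:\sqrt{\log4}$. By Lemma 10 and Ville's inequality, the event has probability at most $\ell_\theta/h_1+(\log4)/h_2$. This is the claimed bound. ∎

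### A.2 From Pairs to Values

*Proof of Lemma 2.* Let $\varphi\colon\mathbb R\to\mathbb R$ be the continuous piecewise linear function with $\varphi(0)=0$ and $\varphi(1)=1$ whose slope at $y$ is proportional to
$$\prod_{x:\,V(s_x)<y}(1+\rho_x)^{-1}.$$
It is increasing and concave. Its slopes differ by a factor of at most $e^\eta$. So $\varphi(y)/(1-\varphi(y))\le e^\eta y/(1-y)$ on $(0,1)$, that is, $\varphi\le T_\eta$ on $[0,1]$.

For a stochastic pair $x$, the left and right slopes at $V(s_x)$ satisfy $\sigma_-\ge(1+\rho_x)\sigma_+$. By concavity,
$$\varphi(V(r))-\varphi(V(s_x))\le\sigma_+\big(\Delta_x^+(r)-(1+\rho_x)\Delta_x^-(r)\big).$$
Taking expectations gives
$$\mathbb E_{Q_x}[\varphi\circ V]\le\varphi(V(s_x)).\tag{3}$$
A pair with a single successor $r$ has $V(r)\le V(s_x)$, so it also satisfies (3). By minimality, $V_Q\le\varphi\circ V\le T_\eta\circ V$. ∎

*Proof of Theorem 3.* Call $\rho>0$ *admissible* for a stochastic pair $x$ if, for every $t$, some $Q\in B_x(t)$ has $\mathbb E_Q\Delta_x^+\le(1+\rho)\mathbb E_Q\Delta_x^-$. Admissibility is preserved when $\rho$ grows. Let $\rho_x^*\in[0,\infty]$ be the infimum of the admissible numbers.

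Apply Theorem 1 to $Y=\Delta_x^+-(1+\rho)\Delta_x^-$ with $\theta=1/(1+\rho)$. It gives
$$\Pr[\rho_x^*>\rho]\le\frac{\big(\sqrt{\log(1+1/\rho)}+\sqrt{\log4}\big)^2}{H(\beta)}.$$
The map $y\mapsto(\sqrt y+\sqrt{\log4})^2$ is concave and increasing, and $\frac1\eta\int_0^\eta\log(1+1/\rho)\,d\rho\le1+\log(1+1/\eta)$. By Markov's and Jensen's inequalities,
$$\Pr\Big[\sum_x\rho_x^*\ge\eta\Big]\le\sum_x\mathbb E\min\{1,\rho_x^*/\eta\}=\sum_x\frac1\eta\int_0^\eta\Pr[\rho_x^*>\rho]\,d\rho\le\frac{K\Lambda(\eta)}{H(\beta)}.$$
Outside this event, choose admissible numbers $\rho_x$ with sum at most $\eta$. For every $n$, there is then a kernel with $Q_x\in B_x(n_x)$ to which Lemma 2 applies. So $L_n(s)\le T_\eta(V(s))$ for all $n$ and $s$.

For the second event, fix a memoryless deterministic strategy that is optimal for $P$. In the induced chain, $1-V$ is the probability of reaching $\bot$. Apply the argument above to this chain with goal $\bot$. Outside an event with the same probability bound, every $n$ admits distributions in the balls under which the strategy reaches $\bot$ from $s$ with probability at most $T_\eta(1-V(s))$. These distributions have full support, so absorption is still almost sure. Hence $U_n(s)\ge1-T_\eta(1-V(s))=T_{-\eta}(V(s))$. ∎

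The function $\varphi$ used here does not depend on $n$. By (3), a lower robust backup with sets from any times preserves the property of lying below $\varphi\circ V$. The dual statement holds for upper backups. This proves the claim about interleaved backups, started from the trivial bounds.

*Proof of Corollary 4.* If the loop errs, then $v^*>U_n+\varepsilon/2$ or $v^*<L_n-\varepsilon/2$. So (a) follows from Theorem 3 with $\eta=2\varepsilon$. Part (b) is immediate from the same theorem.

For (c), let sampling continue forever. Some strategy $\pi$ is used in infinitely many rounds. By the conditional Borel–Cantelli lemma, almost surely every pair reachable under $\pi$ is sampled infinitely often. The sets of these pairs then shrink to the true distributions.

Along those rounds, continuity of absorption probabilities gives $\liminf L_n\ge V^\pi(\hat s)$, where $V^\pi$ is the true value of $\pi$. The Bellman equations and the choice of $\pi$ give $U_n(s)\le\sup_{Q\in C_x(n_x)}\sum_rQ(r)U_n(r)$ for $x=(s,\pi(s))$. So every limit point $f$ of the vectors $U_n(\cdot)$ along those rounds satisfies $f(s)\le\mathbb E_{P_x}f$ on the reachable states, with $f(\top)=1$ and $f(\bot)=0$. Absorption yields $f(\hat s)\le V^\pi(\hat s)$. Thus $U_n-L_n\to0$ along those rounds. Padding adds at most $\eta/2$ to the width. ∎

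### A.3 Hoeffding Reuse Is Unsound

With the parameters of Theorem 5, put
$$\omega_0=\frac1{2kJ},\qquad\omega=\frac\varepsilon{\omega_0},\qquad D=\frac{2J\omega}{\omega_0}=8k^2J^3\varepsilon.$$
Then $\ell=\log(1/(48\beta^2J^2D))$, and $J\omega<D<1/192$.

**Lemma 11.** *Let $\hat p_t$ be the empirical mean of a fair coin. Then $\Pr[\exists t\ge1.\ \hat p_t+w_t<\frac12-2D]\ge p$.*

*Proof.* The process $X_t=t(1-2\hat p_t)$ is a simple random walk. Put $\lambda_1=48\beta JD$, $\lambda_2=1/(\beta J)$, $b=\beta+1/J$ and $\sigma^2=1-\lambda_2^2/6\ge5/6$. Consider the martingale
$$Z_t=\int_{\lambda_1}^{\lambda_2}\frac{e^{\lambda X_t}}{\cosh^t\lambda}\,\frac{d\lambda}\lambda,\qquad Z_0=\ell.$$
On this range, $\log\cosh\lambda\ge\lambda^2/2-\lambda^4/12\ge\sigma^2\lambda^2/2$. Since $X_t/t\to0$, it follows that $Z_t\to0$ almost surely. Also $Z_{t+1}\le(1+\tanh\lambda_2)Z_t\le(1+1/J)Z_t$.

Stop when $Z_t$ first reaches $\ell+H(b)$. The stopped martingale is bounded by $(1+1/J)(\ell+H(b))$, so optional stopping shows that the level is reached with probability at least $p$.

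At such a time $t$,
$$\int_{\lambda_1}^{\lambda_2}\big(e^{\lambda X_t-t\sigma^2\lambda^2/2}-1\big)^+\frac{d\lambda}\lambda\ge H(b)>0.$$
Hence $X_t/t>\sigma^2\lambda_1/2\ge20\beta JD$. The same integral over $(0,\infty)$ equals $H(X_t^2/(2\sigma^2t))$, by substituting $\lambda=(1+u)X_t/(\sigma^2t)$ and symmetrising in $u$. Therefore
$$\frac{X_t^2}{2t}\ge\sigma^2b\ge\beta+\frac2{3J}.$$
Since $\sqrt{\beta/(\beta+2/(3J))}\le1-1/(5\beta J)$, we get
$$\frac12-\hat p_t-w_t=\frac12\Big(\frac{X_t}t-\sqrt{\frac{2\beta}t}\Big)\ge\frac{X_t}{10\beta Jt}>2D.\qquad∎$$

*Proof of Theorem 5.* *The MDP.* The only action of $\hat s$ leads uniformly to $s_1,\dots,s_k$. In $s_i$, action $a_i$ tosses a fair coin between $\top$ and $\bot$, and a second action leads surely to a state $c$. The only action of $c$ leads to $\top$ with probability $q(\frac12-D)$, to $\bot$ with probability $q(\frac12+D)$, and back to $c$ otherwise. The small number $q>0$ is chosen below. Thus $V(c)=\frac12-D$ and $v^*=\frac12$.

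*A good event.* Let $G$ be the event that the following three statements hold.

- (G1) Whenever $w_t\le\omega_0$, all empirical probabilities after $t$ samples of $\hat s$ are within $J\omega_0=1/(2k)$ of $1/k$.
- (G2) Whenever $w_t\le\omega$, the empirical mean of every $a_i$ after $t$ samples is within $J\omega$ of $\frac12$.
- (G3) For all $n$, we have $L_n(c)\le\frac12-D+J\omega$ and $U_n(c)\ge\frac12-2D$.

Empirical means are reverse martingales. So Doob's inequality and Hoeffding's lemma bound the probability of a deviation above $y$ at any time $t\ge t_0$ by $2e^{-2t_0y^2}$. It follows that (G1) and (G2) each fail with probability at most $2ke^{-\beta J^2}$.

For (G3), let $t_1=\lceil q^{-3}\rceil$. Each successor indicator of $c$ has variance at most $q$. By Kolmogorov's inequality, its empirical mean deviates by more than $w_t$ for some $t\in[2^j,2^{j+1})$ with probability at most $4q/\beta$. So, except with probability $O(q\log(1/q))$, the box of $c$ contains the true distribution for all $t\le t_1$.

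By Doob's inequality for the squared deviations, all three deviations are at most $q^{3/2}$ for all $t\ge t_1$, except with probability at most $3q$. For these $t$ we also have $w_t\le\sqrt\beta\,q^{3/2}$. Every distribution in the box then gives $c$ the value $\frac12-D+O(\sqrt{\beta q})$.

Hence, for small enough $q$, (G3) fails with probability at most $e^{-\beta J^2}$. In total, $\Pr[G]\ge1-5ke^{-\beta J^2}$.

*The trap.* The streams are independent. So with probability at least $1-(1-p)^k$, the event of Lemma 11 occurs in the stream of some $a_i$, first at a time $\tau$. Assume this and $G$. By (G3), guided sampling never plays $a_i$ again once its count equals $\tau$. The count grows by at most one per path, so it never exceeds $\tau$. By (G2), $w_\tau>\omega$. So the Hoeffding radius of $a_i$ exceeds $\omega$ throughout the run.

*The output.* The loop stops almost surely, by Corollary 4(c). Let $n$ be the final count vector. For each $j$, the box of $\hat s$ contains a distribution giving $s_j$ probability at least $\omega_0$. Indeed, if the radius exceeds $\omega_0$, we can mix the empirical distribution with weight $\omega_0$ on $s_j$. Otherwise the empirical distribution works, by (G1).

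Let $[l_j,h_j]\subseteq[0,1]$ be the interval of $a_j$. Its width is at least the minimum of $1$ and its radius. We have $L_n(s_j)=\max\{l_j,L_n(c)\}$ and $U_n(s_j)=\max\{h_j,U_n(c)\}$. The infima can be approached simultaneously for all $j$, and so can the suprema. Thus every $Q$ in the box of $\hat s$ satisfies
$$L_n\le\sum_jQ(s_j)L_n(s_j)\le\sum_jQ(s_j)U_n(s_j)\le U_n.$$
Consequently, $U_n(s_j)-L_n(s_j)\le\varepsilon/\omega_0=\omega$ for all $j$.

If $l_j>L_n(c)$, then $h_j-l_j\le\omega$. So $a_j$ has radius at most $\omega$, which forces $j\ne i$ and, by (G2), $l_j\le\frac12+J\omega$. Together with (G3), this gives
$$L_n(s_j)\le\tfrac12+J\omega\quad\text{for all }j,\qquad L_n(s_i)\le\tfrac12+J\omega-D.$$
Choosing $Q$ with $Q(s_i)\ge\omega_0$ yields $L_n\le\frac12+J\omega-\omega_0D=\frac12-2kJ^2\varepsilon$. Finally, $U_n\le L_n+\varepsilon\le v^*-J\varepsilon$. ∎

*Proof of Corollary 6.* Since $J\ge2$, the event in Theorem 5 is an error.

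(a) Take $k=1$ and $J=\log(1/\varepsilon)$. Then $\ell\to\infty$, $p\to1$ and $e^{-\beta J^2}\to0$.

(b) The upper bound is Corollary 4(a) together with (1). For the lower bound, take $k=K-2$ and $J=\varepsilon^{-1/20}$. Then $\ell\ge\frac12\log(1/\varepsilon)\ge1$ and $J^2\ge(20K)^{4/5}\ge1+\log(70K)$. Since $H(b)\le2e^b$, we get $p\ge e^{-\beta}/7$, and hence $5ke^{-\beta J^2}\le p/2$. The error probability is therefore at least
$$\tfrac12\big(1-(1-p)^k\big)\ge\tfrac14\min\{1,kp\}.$$
By (1), this has the claimed order.

(c) Take $\varepsilon=\eta$, $k=K-2$ and $J=\log(1/\eta)$. Then $\ell\sim\Lambda(\eta)$, and (1) gives $p\sim\Lambda(\eta)/H(\beta)$. Moreover, $kp\to0$ and $e^{-\beta J^2}=o(p)$. So with probability at least $(1-o(1))K\Lambda(\eta)/H(\beta)$, some $n$ has $U_n\le v^*-J\eta<T_{-\eta}(v^*)$. Replacing the boxes by balls can only decrease $U_n$. Theorem 3 is the matching upper bound. ∎

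### A.4 Markov Chains

*Proof of Theorem 7.* If $v^*\in\{0,1\}$, every kernel of full support has value $v^*$, so the loop cannot err. Assume $0<v^*<1$. After $N\ge1$ paths, let $\hat v$ be the fraction ending in $\top$, and put $f(q)=N\,\mathrm{kl}(\hat v,q)$. We identify pairs with states.

*Every $q\in(0,1)$ with $f(q)<\beta$ lies in $[L_n,U_n]$.* For $\gamma\in(0,1)$, let $P'$ equal $(1-\gamma)\hat P+\gamma P$ on visited states and $P$ elsewhere. It has the same graph as $P$, so $v'=V_{P'}(\hat s)\in(0,1)$. The function
$$h=\frac q{v'}\,V_{P'}+\frac{1-q}{1-v'}\,(1-V_{P'})$$
is positive and harmonic for $P'$, with $h(\hat s)=1$. Its Doob transform $Q_s(r)=P'_s(r)h(r)/h(s)$ has full support. It multiplies the probability of each complete path by the value of $h$ at its end. Thus $V_Q(\hat s)=q$, and telescoping along the observed paths gives
$$\sum_sn_s\,\mathrm{KL}(\hat P_s\|Q_s)=\sum_sn_s\,\mathrm{KL}(\hat P_s\|P'_s)+f(q)-f(v').$$
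For small $\gamma$ the right side is below $\beta$. All summands on the left are non-negative, so $Q_s\in B_s(n_s)$ for every $s$. This proves the claim. By continuity of $f$, it also gives $\hat v\in[L_n,U_n]$.

*An error forces a large likelihood ratio.* Suppose that $U_n-L_n\le\varepsilon$ and $v^*>U_n+\varepsilon/2$. Let $z>\hat v$ solve $f(z)=\beta$. By the claim, $z\le U_n$, so $d=z-\hat v\le\varepsilon$. The function $f$ is convex with $f(\hat v)=0$. Hence its slope to the right of $z$ is at least $\beta/d$.

If $d\le\varepsilon/2$, this gives $f(v^*)-f(v^*-\varepsilon/2)\ge\beta$. If $d>\varepsilon/2$, then $v^*-\varepsilon>z-\varepsilon/2>\hat v$, and convexity gives
$$f(v^*)-f(v^*-\varepsilon)\ge f(z+\varepsilon/2)-f(z-\varepsilon/2)\ge\beta\varepsilon/d\ge\beta.$$
The case $v^*<L_n-\varepsilon/2$ is symmetric.

So an error implies $e^{f(v^*)-f(q)}\ge e^\beta$ for some $N$ and some $q\in\{v^*\pm\varepsilon/2,\ v^*\pm\varepsilon\}\cap(0,1)$. For fixed $q$, the quantity $e^{f(v^*)-f(q)}$ is the likelihood ratio of $q$ against $v^*$ for the i.i.d. path outcomes. It is therefore a non-negative martingale in $N$ with mean one. Ville's inequality and a union bound over the at most four values of $q$ give $4e^{-\beta}$. ∎
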